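# On the Train–Test Gap of Batch Normalization in Deep Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that replacing mini-batch statistics by population statistics in a batch-normalized network is accurate up to a sharp depth, and that no other inference rule is accurate beyond it. The setting is a ReLU network with Gaussian weights, depth $L$, batch size $B$, and nearly orthogonal data. We prove that the mean squared gap between the training-mode and test-mode representations is $\Theta(\min\{1,\Lambda_L/B\})$, where $\Lambda_L$ is an explicit function of the architecture, and we compute the gap up to a factor $1+o(1)$. The critical depth is $\log B/\log\frac{\pi}{\pi-1}+O(1)$ for plain networks and $\Theta(B^{\pi-1})$ for residual networks. Below it, population statistics are asymptotically optimal among all rules that process one example at a time. Above it, no such rule does asymptotically better than predicting zero. The results hold at finite width, which need only be polylogarithmic in the size of the data set at the critical depth.

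## 1 Introduction

Batch normalization (BN) standardizes each neuron by its mean and variance over a mini-batch (Ioffe and Szegedy, 2015). The representation of an example therefore depends on the other examples drawn with it. At test time, a prediction must be made from a single input, so the batch statistics are replaced by population statistics computed in advance. The network that is deployed is thus different from the one that was trained.

For one layer, the difference is small, since batch statistics fluctuate at scale $B^{-1/2}$. In a deep network, however, each layer computes its statistics from inputs that all earlier layers have perturbed. Experiments show that the resulting inconsistency harms accuracy at small batch sizes (Yan et al., 2020; Wu and Johnson, 2021), and that errors in the statistics accumulate along a stack of BN layers (Huang et al., 2022). Several corrections to the inference rule have been proposed.

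Mean-field theory shows that BN amplifies small perturbations from layer to layer (Yang et al., 2019), which suggests that the gap grows quickly with depth. To our knowledge, no theorem determines the gap of a deep network or limits what a corrected rule can achieve. How large must the batch be, at a given depth, for the two networks to agree? When they disagree, can a better inference rule help? We answer both questions for networks at random initialization.

### 1.1 Our Contribution

We consider plain and residual ReLU networks on $N$ nearly orthogonal inputs. We prove that one scalar recursion predicts the gap of the population rule with vanishing *relative* error. The same recursion with doubled noise predicts the smallest gap achievable by any function of the example, the weights and the data set (Theorem 1).

Solving the recursion gives the critical depth and the optimality of population statistics below it (Theorem 2). A plain network needs a batch size exponential in its depth. A standard residual network needs $B\gg L^{1/(\pi-1)}$. For plain networks, we also obtain the exact shape of the transition (Theorem 3).

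The batch may be much larger than the width $n$. In that case the quantity being tracked starts at $1/B$, far below the $n^{-1/2}$ fluctuations of the Gram matrices. Moreover, losing a constant factor per layer would move the threshold. Our proof controls the gap multiplicatively and loses only a factor $1+o(1)$ over the whole network.

### 1.2 Related Works

**Inference with BN:** Singh and Shrivastava (2019) and Summers and Dinneen (2020) let the test example contribute to its own statistics. Teye et al. (2018) average predictions over resampled batches. Our lower bound covers all of these, as well as running averages. It does not cover methods that change the training-mode computation, such as that of Ioffe (2017). Wu, Yun and Sra (2023) prove concentration of batch statistics in linear networks with one BN layer.

**Infinite-Width Theory:** Correlation recursions for random networks appear in Poole et al. (2016) and Daniely et al. (2016), and the ReLU kernel is due to Cho and Saul (2009). The closest work is Yang et al. (2019). They take the width to infinity at fixed $B$ and linearize around fixed points. They show that different batches decorrelate, and that gradients grow at a rate tending to $\pi/(\pi-1)$ for large $B$. The amplification factor in our recursion is theirs. Labatie (2019) contrasts exponential sensitivity in plain BN networks with power-law sensitivity in residual ones, and De and Smith (2020) describe how BN downscales residual branches. Rescaled limits of iterated kernels, such as the function in Section 5, were studied by Liang and Tran-Bach (2022).

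**Finite Width:** Daneshmand et al. (2021) and Joudaki et al. (2023) control the Gram matrix of a single batch, for linear activations or under a mixing assumption. Their bounds are additive and are informative when the width is large compared with the batch.

## 2 Model for Batch-Normalized Networks

The data set is $x_1,\dots,x_N\in\mathbb R^d$. For $\mu\in\mathbb R^N$, write $\mu[z]=\sum_a\mu_az_a$. Fix a stabilizer $\varepsilon\in(0,1/2]$ and define
$$\beta=1-\varepsilon,\qquad \gamma(v)=(\beta v+\varepsilon)^{-1/2},\qquad \lambda=\frac{\pi}{\pi-1},\qquad c=\sqrt{\lambda/2},\qquad \varphi(u)=c(u+|u|).$$
Thus $\varphi$ is the ReLU, scaled to have unit variance on a standard Gaussian. For a probability vector $\mu$, normalization with the statistics of $\mu$ is the map
$$\mathrm{BN}_\mu(z)_a=\gamma\big(\mu[(z-\mu[z])^2]\big)\,(z_a-\mu[z]).$$
This is the usual BN map with a constant gain and zero bias. It acts on each neuron separately.

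The network with statistics $\mu$ starts from $H^0_\mu(a)=x_a$. For $\ell=1,\dots,L$, it computes
$$h^\ell_\mu(a)=n^{-1/2}\varphi\big(\mathrm{BN}_\mu(W_\ell H^{\ell-1}_\mu)_a\big)\in\mathbb R^n,\qquad H^\ell_\mu(a)=\sqrt{1-\theta_\ell}\,H^{\ell-1}_\mu(a)+\sqrt{\theta_\ell}\,V_\ell h^\ell_\mu(a).$$
A *plain* network has $\theta_\ell=1$ and $V_\ell=I$. A *residual* network has deterministic $\theta_\ell\in(0,1]$ and $V_\ell\in\mathbb R^{d\times n}$. The *standard* residual network adds each branch without scaling. Dividing its $\ell$-th layer by $\sqrt{\ell+1}$, which BN ignores apart from the stabilizer, gives $\theta_\ell=1/(\ell+1)$.

We study the centered representation
$$A^\ell_\mu(a)=H^\ell_\mu(a)-\mu[H^\ell_\mu].$$

A batch consists of independent uniform indices $a_1,\dots,a_B$, where $2\le B\le N$. Let $p$ be their empirical distribution, and let $q$ be uniform on $[N]$. The training-mode representation of $a_1$ is $A^L_p(a_1)$. The *population rule* outputs $A^L_q(a_1)$, whose statistics can be computed layer by layer before any batch is drawn. A *batch-free rule* is any function $R$ of $a_1$, the weights and the data set. We define
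$$G_{\rm pop}=\mathbb E\|A^L_p(a_1)-A^L_q(a_1)\|^2,\qquad G_{\rm opt}=\inf_R\mathbb E\|A^L_p(a_1)-R\|^2 .$$
Expectations are over the batch and the weights. Giving $R$ independent randomness does not change the infimum.

## 3 The Mean-Field Recursion

If $g,g'$ are standard Gaussians with correlation $x$, then (Cho and Saul, 2009)
$$\mathrm{Cov}(\varphi(g),\varphi(g'))=f(x):=\frac{\sqrt{1-x^2}+(\pi-\arccos x)x-1}{\pi-1}.$$
The corresponding map on squared distances is $F(u)=2-2f(1-u/2)$ for $u\in[0,4]$. We extend it by a constant for $u>4$. Since $f'(x)=(\pi-\arccos x)/(\pi-1)$, the map $F$ is nondecreasing and concave, and
$$F(0)=0,\qquad F(2)=2,\qquad F'(2)=\lambda/2<1,\qquad \lambda u-Cu^{3/2}\le F(u)\le\lambda u. \tag{1}$$

Let $\kappa=(1-\lambda/2)+\beta^2/2$. For $k\in\{1,2\}$, define
$$D^{(k)}_0=\frac kB,\qquad D^{(k)}_\ell=(1-\theta_\ell)D^{(k)}_{\ell-1}+\theta_\ell\Big(F(D^{(k)}_{\ell-1})+\frac{k\kappa}B\Big). \tag{2}$$
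The two parts of $\kappa$ come from sampling the mean and the variance. The case $k=1$ compares a batch with the population, and $k=2$ compares two batches.

The concave function $F(u)+k\kappa/B-u$ is positive on $[0,2]$. By (1), its only positive root is $u_*=2+O(1/B)$. Since $F$ is nondecreasing, induction gives
$$1/B\le D^{(k)}_{\ell-1}\le D^{(k)}_\ell\le 2+O(1/B),\qquad D^{(1)}_\ell\le D^{(2)}_\ell. \tag{3}$$

## 4 Main Result

We need one assumption on the weights and one on the data.

**Assumption 1.** The entries of each $W_\ell$ are $\mathcal N(0,1)$. In a residual network, the entries of each $V_\ell$ are $\mathcal N(0,1/d)$. All entries are independent of one another and of the batch.

**Assumption 2.** For all $a,b\in[N]$, $|\langle x_a,x_b\rangle-\mathbf 1_{a=b}|\le\delta$.

Assumption 1 is Gaussian initialization. Assumption 2 holds with high probability for independent $\mathcal N(0,I/d)$ inputs, with $\delta=O(\sqrt{\log N/d})$ when $d\ge\log N$. It therefore allows $N\gg d$. Define
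$$\rho=\big(\delta+n^{-1/2}+d^{-1/2}+B^{-1/2}\big)^{1/2},\qquad \tau=2+\log(NL)+\sum_{\ell=1}^L\theta_\ell .$$

**Theorem 1.** *There is a constant $C\ge1$, depending only on $\varepsilon$, with the following property. If Assumptions 1 and 2 hold and $\omega:=C\tau^C\rho^{1/10}\le1/2$, then*
$$\left|\frac{G_{\rm pop}}{D^{(1)}_L}-1\right|\le\omega,\qquad \left|\frac{2G_{\rm opt}}{D^{(2)}_L}-1\right|\le\omega .$$
*Moreover, with probability at least $1-(NL)^{-10}$, the following holds for all $a$ and $\ell\le L$. The vectors $A^\ell_p(a)$ and $A^\ell_q(a)$ have squared norms $1\pm\rho$ and squared distance $(1\pm\omega)D^{(1)}_\ell$.*

Appendix A contains the proof. To read off the dependence on depth, set
$$\Lambda_L=\prod_{\ell=1}^L\big(1+(\lambda-1)\theta_\ell\big),\qquad \kappa_*=1+\frac{\kappa}{\lambda-1}=\frac{\pi+\beta^2(\pi-1)}2 .$$

**Theorem 2.** *Consider any sequence of instances satisfying Assumptions 1 and 2 with $\omega\to0$.*

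*(a) If $\Lambda_L/B\to0$, then $G_{\rm pop}\sim G_{\rm opt}\sim\big(1+\kappa_*(\Lambda_L-1)\big)/B$.*

*(b) If $\Lambda_L/B\to\infty$, then $G_{\rm pop}\to2$ and $G_{\rm opt}\to1$.*

*(c) In all cases, both gaps are $\Theta(\min\{1,\Lambda_L/B\})$, and $G_{\rm pop}\le(2+o(1))G_{\rm opt}$.*

The proof is in Appendix B. In regime (a), no correction improves the population rule at leading order. In regime (b), the two representations are asymptotically orthogonal. An independent Gaussian read-out then gives them opposite signs with probability tending to $1/2$. The best batch-free rule explains a vanishing fraction of the variance.

Evaluating $\Lambda_L$ gives the following thresholds.

| Network | $\theta_\ell$ | $\Lambda_L$ | The gap vanishes if and only if |
|---|---|---|---|
| Plain | $1$ | $\lambda^L$ | $\log_\lambda B-L\to\infty$ |
| Standard residual | $1/(\ell+1)$ | $\Theta(L^{1/(\pi-1)})$ | $L=o(B^{\pi-1})$ |
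| Depth-scaled residual | $1/L$ | $\Theta(1)$ | always, given $\omega\to0$ |

In a plain network, doubling the batch adds only $\log_\lambda2\approx1.81$ layers to the critical depth. At the critical depth of either of the first two architectures, $\tau=O(\log N)$. It then suffices that $n$, $d$, $B$ and $1/\delta$ exceed a fixed power of $\log N$.

## 5 Exact Transition Profile in a Special Case

For plain networks, the transition occupies a bounded number of layers, and we can describe it completely. Let
$$\Phi(s)=\lim_{j\to\infty}F^{\circ j}(s\lambda^{-j}),\qquad s\ge0.$$
The limit exists because $F(u)\le\lambda u$ makes the sequence nonincreasing. It satisfies $\Phi(\lambda s)=F(\Phi(s))$.

**Theorem 3.** *For plain networks satisfying Assumptions 1 and 2, with $L\to\infty$ and $\omega\to0$,*
$$G_{\rm pop}\sim\Phi(\kappa_*\lambda^L/B),\qquad G_{\rm opt}\sim\tfrac12\Phi(2\kappa_*\lambda^L/B).$$

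The proof is in Appendix C. The profile does not depend on the width, the input dimension or the size of the data set.

## 6 Roadmap of the Proof

Theorem 1 is proved by running three networks with the same weights. They use the statistics of the population and of two batches that share their first example.

- The distance between the two batch networks determines $G_{\rm opt}$.
- Each network keeps distinct inputs nearly orthogonal. The one-layer error is of second order, so it can be summed over depth (Lemma 1).
- The difference between batch and population statistics has two parts. One is inherited from earlier layers, and nearly averages out over the batch (Lemma 2).
- The other is a sampling error. As in the coupling method for propagation of chaos (Sznitman, 1991), we evaluate it on the population network, which is independent of the batch. This error is nearly independent of every low-dimensional projection of a neuron's weights (Lemmas 3 and 4).
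- Inherited and new errors therefore add in squares. This yields (2), provided the networks give each input nearly equal norms. A separate recursion controls the norms (Lemma 5).
- Finite width contributes only relative errors (Lemma 6), and concavity of $F$ prevents their amplification.

## 7 Conclusions

We determined the train–test gap of batch normalization in deep random ReLU networks, together with the smallest gap that any batch-free rule can achieve. The results are limited to initialization and nearly orthogonal data, and the exponents in $\omega$ are not optimized. Our lower bound applies to running averages, but the matching upper bound is proved for statistics computed layer by layer. Trained weights and strongly correlated data remain open.

## A Proof of Theorem 1

We state the lemmas first and prove them in Appendices D–I.

**Conventions.** Constants depend only on $\varepsilon$, and $\tilde O$ also hides a fixed power of $\tau$. Put $\eta=\rho^{1/10}$ and $J=\lceil20\tau\rceil$. Taking the constant in Theorem 1 large makes every $\tilde O(\eta)$ term below as small as needed.

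An event is *likely* if it fails with probability $O((NL)^{-20})$. We intersect $O(N^3L^2)$ such events. We write $\mathbb E_w$ and $\|\cdot\|_j$ for expectation and $L^j$ norm over one standard Gaussian vector $w$, with everything else fixed. A term $O_j(s)$ or $\tilde O_j(s)$ has $L^j$ norm $O(s)$ or $\tilde O(s)$.

**Standard tools.** We use the Hoeffding, Bernstein and Azuma inequalities, Gaussian concentration, and the Poincaré inequality $\mathrm{Var}_w P\le\mathbb E_w\|\nabla P\|^2$ (see Boucheron et al., 2013). We also use the following facts.

- *Hypercontractivity.* A Gaussian polynomial of degree at most two satisfies $\|P\|_j\le j\|P\|_2$ for $j\ge2$.
- *Mehler's formula.* Functions of two centered Gaussians with correlation $x$ have correlation at most $|x|$ in absolute value, and at most $x^2$ if one function is even.
- *Marcinkiewicz–Zygmund.* For $j\ge2$, an average of $M$ independent centered variables, each with $L^j$ norm at most $s$, has $L^j$ norm $O(s\sqrt{j/M})$.
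- *Matrix Bernstein* (Tropp, 2012). Let $M_i$ be independent centered matrices of size at most $N\times N$ and norm at most $R$. If $\sum\mathbb EM_iM_i^\top$ and $\sum\mathbb EM_i^\top M_i$ have norm at most $v$, then $\mathbb P(\|\sum M_i\|_{\rm op}\ge t)\le2N\exp(-t^2/(2v+2Rt/3))$.

**Three networks.** Draw fresh indices $a'_2,\dots,a'_B$, and let $p'$ be the empirical distribution of $(a_1,a'_2,\dots,a'_B)$. Given $a_1$ and the weights, the two batch representations of $a_1$ are independent and identically distributed. The best rule is their conditional mean. Therefore
$$G_{\rm opt}=\tfrac12\mathbb E\|A^L_p(a_1)-A^L_{p'}(a_1)\|^2. \tag{4}$$
A *pair* $(\mu,\mu')$ is one of $(p,q)$ and $(p',q)$, for which $k=1$, or $(p,p')$, for which $k=2$.

Since $B\le N$, it is likely that no index is drawn more than $O(\tau)$ times. As $1/B\le\rho^4$, we then have
$$\max_a\mu_a\le\rho^2\qquad\text{for }\mu\in\{p,p',q\}. \tag{5}$$
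Call a family $(U_a)$ in a Hilbert space *$s$-white* if $|\langle U_a,U_b\rangle-\mathbf 1_{a=b}|\le s$ for all $a,b$. If it is $O(\rho)$-white and $\mu$ satisfies (5), then $\Sigma=\mu[U\otimes U]$ obeys
$$\langle U_a,\Sigma U_a\rangle=\sum_b\mu_b\langle U_a,U_b\rangle^2=O(\rho^2),\qquad \|\Sigma\|_{\rm op}\le\|\Sigma\|_F=O(\rho). \tag{6}$$

**One layer.** Fix $\ell$, and abbreviate $A_\mu=A^{\ell-1}_\mu$ and $\theta=\theta_\ell$. Let $m=\sqrt{2/\pi}$ and $\psi=\varphi-cm$, and note that $c^2m^2=\lambda-1$. Define
$$g^\mu_a=\langle w,A_\mu(a)\rangle,\quad u_\mu=\mu[|g^\mu|]-m,\quad v_\mu=\mu[(g^\mu)^2],\quad \alpha^\mu_a=\gamma(v_\mu)\big(\psi(g^\mu_a)-cu_\mu\big).$$
Because $\mu[g^\mu]=0$ and $\varphi$ is positively homogeneous, $\alpha^\mu_a$ is the centered output of a neuron with weights $w$. If $w_1,\dots,w_n$ are the rows of $W_\ell$, then
$$A^\ell_\mu(a)=\sqrt{1-\theta}\,A_\mu(a)+\sqrt{\theta/n}\;V_\ell\big(\alpha^\mu_a(w_i)\big)_{i\le n}. \tag{7}$$

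### A.1 Near-Orthogonality Lemmas

In the next two lemmas, (5) holds and the families $A_\mu$ are $\rho$-white.

**Lemma 1.** *Let $K$ be the Gram matrix of $A_\mu$, and let $\bar K=\sum_a\mu_aK_{aa}$. For $j\ge2$, we have $\|v_\mu-1\|_j=O(j\rho)$ and $\|u_\mu\|_j=O(\sqrt{j\rho})$. Furthermore,*
$$\mathbb E_w\alpha^\mu_a\alpha^\mu_b=\begin{cases}(\lambda/2)K_{ab}+O(\rho^2),&a\ne b,\\ K_{aa}-\beta(\bar K-1)+O(\rho^2),&a=b.\end{cases}$$

**Lemma 2.** *Suppose $\max_a\|A_p(a)-A_q(a)\|\le2\Delta$. For $Q(x)=|x|$ and for $Q(x)=x^2$,*
$$\mathrm{Var}_w\big(p[Q(g^p)-Q(g^q)]\big)=O(\eta^2\Delta^2).$$

### A.2 Sampling Lemmas

In the next two lemmas, probability is over the batches only. For a pair $(\mu,\mu')$, let $\sigma=\mu-\mu'$.

**Lemma 3.** *For a fixed $O(\rho)$-white family $U$, it is likely that*
$$\|\sigma[U]\|^2=\frac{k+\tilde O(\rho)}B,\qquad \max_a|\langle U_a,\sigma[U]\rangle|=\tilde O(\rho/\sqrt B).$$

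**Lemma 4.** *Fix weights for which $A_q$ is $\rho$-white. Let $\chi_\sigma=\sigma[|g^q|]$ and $\nu_\sigma=\sigma[(g^q)^2]$. It is likely that the following hold, where $P$ stands for either $\chi_\sigma$ or $\nu_\sigma$.*

*(a) $\|\chi_\sigma\|_2^2=(1-m^2)k/B+\tilde O(\rho/B)$ and $\|\nu_\sigma\|_2^2=2k/B+\tilde O(\rho/B)$.*

*(b) $|\mathbb E_wP|=\tilde O(\rho/\sqrt B)$.*

*(c) $\|\langle z,\nabla P\rangle\|_2=\tilde O(\sqrt{\rho/B})$, simultaneously for all unit vectors $z$.*

*(d) $\|P\|_{4J}=\tilde O(B^{-1/2})$.*

### A.3 Propagation Lemmas

Let $t_a=\|A_p(a)\|^2-\|A_q(a)\|^2$ and $\bar t=p[t]$. Define $t'_a$ in the same way from $p'$, and let $t_{\max}=\max_a(|t_a|+|t'_a|)$.

**Lemma 5.** *Suppose that (5) and the conclusions of Lemma 4 hold, and that all three families are $\rho$-white. Suppose also that $B^{-1/2}\le\Delta=O(1)$ and $\|A_\mu(a)-A_q(a)\|\le2\Delta$ for all $a,\mu$. Then, for every pair and every $a$,*
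$$\|\alpha^\mu_a-\alpha^{\mu'}_a\|_{2J}=\tilde O(\Delta), \tag{8}$$
$$\|\alpha^p_a\|_2^2-\|\alpha^q_a\|_2^2=t_a-\beta\bar t+\tilde O(\eta\Delta), \tag{9}$$
$$\|\alpha^\mu_a-\alpha^{\mu'}_a\|_2^2=F\big(\|A_\mu(a)-A_{\mu'}(a)\|^2\big)+\frac{k\kappa}B+\tilde O(\eta\Delta^2+t_{\max}\Delta). \tag{10}$$
*The analogue of (9) holds for $p'$.*

**Lemma 6.** *Condition on the batches and the first $\ell-1$ layers. Let $U,U'$ be linear combinations of the vectors $A_\mu(a)$. Let $y,y'$ and $U_+,U'_+$ be the same combinations of the $\alpha^\mu_a$ and of the $A^\ell_\mu(a)$. Suppose $\|U\|+\|y\|_{2J}=\tilde O(s)$ and $\|U'\|+\|y'\|_{2J}=\tilde O(s')$. Then it is likely that*
$$\langle U_+,U'_+\rangle=(1-\theta)\langle U,U'\rangle+\theta\big(\mathbb E_wyy'+\tilde O(\rho^2ss')\big)+\zeta.$$
*Here $\zeta=0$ in a plain network. In a residual network, $\zeta$ is a centered Gaussian given $W_\ell$. Its conditional variance is $\tilde O(\theta\rho^4s^2s'^2)$ on a likely event determined by $W_\ell$.*

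### A.4 Proof of the Theorem

We use two observations repeatedly. First, if $z_\ell=b_\ell z_{\ell-1}+e_\ell$ with arbitrary $b_\ell\in[0,1]$, then
$$|z_\ell|\le|z_0|+2\max_{j\le\ell}\Big|\sum_{i\le j}e_i\Big|. \tag{11}$$
Indeed, the coefficient of $e_i$ in $z_\ell$ lies in $[0,1]$ and is nondecreasing in $i$, so summation by parts applies.

Second, suppose the $\zeta_i$ are conditionally centered Gaussians with variances $\tilde O(\theta_i\rho^4s^2)$, for a deterministic $s$. Since $\sum_i\theta_i\le\tau$, it is likely that all their partial sums are $\tilde O(\rho^2s)$. When applying this, we replace $\zeta_i$ by zero once an induction hypothesis or a variance bound has failed. That decision is made before $V_i$ is drawn.

**Step 1: all three families stay $\rho$-white.** Assumption 2 and (5) make each $A^0_\mu$ $O(\rho^2)$-white. Suppose the families are $\rho$-white at all layers before $\ell$. Apply Lemmas 1 and 6 at each layer $i\le\ell$, with $s=s'=1$. The quantities
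$$K_{ab}\ (a\ne b),\qquad K_{aa}-\bar K,\qquad \bar K-1$$
satisfy recursions of the form in (11). Their multipliers are $1-\theta_i(1-\lambda/2)$, $1$ and $1-\theta_i\beta$, respectively. The errors have partial sums $\tilde O(\rho^2)$. Hence $A^\ell_\mu$ is $\tilde O(\rho^2)$-white, and therefore $\rho$-white.

For the next two steps, fix the notation
$$\Delta_\ell=\sqrt{D^{(1)}_\ell},\qquad X_\ell=\|A^\ell_\mu(a)-A^\ell_{\mu'}(a)\|^2,\qquad z_\ell=X_\ell/D^{(k)}_\ell-1 .$$
Since $A^0_\mu(a)-A^0_{\mu'}(a)=-\sigma[x]$, Lemma 3 gives $z_0=\tilde O(\rho)$. Our induction hypothesis is that $|z_i|\le1/2$ for all $i<\ell$, all pairs and all $a$. Lemma 4 applies at each layer, because the population network is independent of the batches. Lemma 5 then applies at each layer $i\le\ell$, with $\Delta=\Delta_{i-1}$.

**Step 2: norms.** With $\sigma=p-q$, Lemma 3 gives
$$t^0_a=\|\sigma[x]\|^2-2\langle x_a-q[x],\sigma[x]\rangle=\tilde O(\rho\Delta_0).$$
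Apply Lemma 6 with $U=A_p(a)-A_q(a)$ and $U'=A_p(a)+A_q(a)$. By (8) and (9),
$$t^i_a=t^{i-1}_a-\theta_i\beta\,\bar t^{\,i-1}+\theta_i\tilde O(\eta\Delta_{i-1})+\zeta_{i,a}.$$
Thus $t_a-\bar t$ has multiplier $1$, and $\bar t$ has multiplier $1-\theta_i\beta$. By (3), the $\Delta_i$ are nondecreasing. Using (11), and arguing likewise for $p'$, we obtain
$$t^i_{\max}=\tilde O(\eta\Delta_i)\qquad(i\le\ell). \tag{12}$$

**Step 3: distances.** Combining Lemma 6 with (8), (10) and (12) gives
$$X_i=(1-\theta_i)X_{i-1}+\theta_i\Big(F(X_{i-1})+\frac{k\kappa}B+\tilde O(\eta\Delta_{i-1}^2)\Big)+\zeta_i .$$
Write $D_i=D^{(k)}_i$. Let $S_i$ be the secant slope of $F$ between $X_{i-1}$ and $D_{i-1}$, taken to be zero if they coincide. Concavity and monotonicity give $0\le S_i\le F(D_{i-1})/D_{i-1}$. Subtracting (2) and dividing by $D_i\ge\Delta_{i-1}^2$ yields
$$z_i=\frac{(1-\theta_i+\theta_iS_i)D_{i-1}}{D_i}\,z_{i-1}+\theta_i\tilde O(\eta)+\frac{\zeta_i}{D_i}.$$
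The multiplier lies in $[0,1]$, and $\zeta_i/D_i$ has conditional variance $\tilde O(\theta_i\rho^4)$. By (11), $|z_\ell|=\tilde O(\eta)\le\omega/2$.

The constants in Steps 2 and 3 use only $\rho$-whiteness and $|z_i|\le1/2$. They therefore do not grow with $\ell$, and the induction closes. A union bound gives total failure probability at most $(NL)^{-10}$.

**Step 4: expectations.** Normalization ensures $\mu[\|h^\ell_\mu\|^2]=O(1)$ for all weights. Also, $\mu_{a_1}\ge1/N$ for each of the three networks. The triangle inequality then gives $\mathbb E\|A^L_\mu(a_1)\|^4=O(L^4N^2)$.

By Cauchy–Schwarz, the failure event contributes $O(L^2N(NL)^{-5})$ to each expected squared distance. This is $O(\rho D_L^{(k)})$. Together with (4), this proves the theorem. ∎

## B Proof of Theorem 2

Note that $\omega\to0$ forces $B\to\infty$. Fix $k$ and drop it from $D_\ell^{(k)}$. Replacing $F(u)$ by $\lambda u$ in (2) gives the sequence
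$$Y_\ell=\frac kB\big(1+\kappa_*(\Lambda_\ell-1)\big).$$
By (1) and induction,
$$Y_\ell\Big(1-C\sum_{i\le\ell}\theta_i\sqrt{Y_{i-1}}\Big)\le D_\ell\le Y_\ell .$$
Since $Y_i\ge(1+(\lambda-1)\theta_i)Y_{i-1}$, we have $\theta_i\sqrt{Y_{i-1}}=O(\sqrt{Y_i}-\sqrt{Y_{i-1}})$. The sum telescopes, so
$$Y_\ell\big(1-O(\sqrt{Y_\ell})\big)\le D_\ell\le Y_\ell. \tag{13}$$
With Theorem 1, this proves (a).

Fix a small constant $y_0>0$. Suppose $Y_L\ge y_0$, and let $j$ be the first index with $Y_j\ge y_0$. For large $B$ we have $j\ge1$ and $Y_j\le(\lambda+\kappa)Y_{j-1}\le3y_0$. Hence $\Lambda_j\le BY_j\le B$, and (13) gives $D_j\ge y_0/2$.

By concavity, there is a constant $b\in(0,1)$ such that $F(u)-u\ge b(2-u)$ on $[y_0/2,2]$. Since $D_\ell$ is nondecreasing,
$$(2-D_L)_+\le2\exp\Big(-b\sum_{i>j}\theta_i\Big)\le2(\Lambda_j/\Lambda_L)^{b/(\lambda-1)}\le2(B/\Lambda_L)^{b/(\lambda-1)}.$$
Together with (3) and Theorem 1, this proves (b).

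If $Y_L<y_0$, then $D_L=\Theta(\Lambda_L/B)$ by (13). Otherwise, $y_0/2\le D_L=O(1)$. These bounds and $D^{(1)}_L\le D^{(2)}_L$ prove (c). ∎

## C Proof of Theorem 3

The argument for (13), applied without the additive term in (2), gives $\Phi(s)=s(1-O(\sqrt s))$. Put $s_\ell=k\kappa_*\lambda^\ell/B$ and $j=\lfloor\frac12\log_\lambda B\rfloor$. If $L\le j$, then $D_L\sim Y_L\sim s_L\sim\Phi(s_L)$.

Now let $L>j$. In the same way, $D_j\sim\Phi(s_j)=\Theta(B^{-1/2})$. For $\ell>j$, monotonicity of $D_\ell$ gives
$$D_\ell=F(D_{\ell-1})\big(1+O(B^{-1/2})\big),\qquad \Phi(s_\ell)=F(\Phi(s_{\ell-1})).$$
For $r\ge1$, we have $F(u)\le F(ru)\le rF(u)$. So applying $F$ never increases the absolute logarithm of a ratio. It follows that
$$\big|\log(D_L/\Phi(s_L))\big|\le o(1)+O(LB^{-1/2}).$$
The last term vanishes because $L\le\tau$ and $\omega\to0$. Theorem 1 completes the proof. ∎

## D Proof of Lemma 1

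Drop $\mu$ from the notation. Let $r_a=\sqrt{K_{aa}}$, $\psi_a=\psi(g_a)$ and $\Sigma=\mu[A\otimes A]$.

The variable $v=w^\top\Sigma w$ has mean $\bar K=1+O(\rho)$ and variance $2\|\Sigma\|_F^2=O(\rho^2)$. Hypercontractivity gives its moment bound.

The variable $u$ has mean $m(\mu[r]-1)=O(\rho)$, and is $\|\Sigma\|_{\rm op}^{1/2}$-Lipschitz in $w$. Gaussian concentration gives its moment bound.

Since $|\cdot|$ is even, Mehler's formula and (5) give $\mathrm{Var}\,u=O(\rho^2)$ and $\mathrm{Cov}(\psi_a,u)=O(\rho^2)$. Also, $\mathbb E_w\psi_a=cm(r_a-1)=O(\rho)$. Thus $\|u\|_2=O(\rho)$ and $\mathbb E_w\psi_au=O(\rho^2)$.

Expand $\gamma(v)^2=1-\beta(v-1)+O((v-1)^2)$. Hölder's inequality gives
$$\mathbb E_w\alpha_a\alpha_b=\mathbb E_w\big[(1-\beta(v-1))\psi_a\psi_b\big]+O(\rho^2). \tag{14}$$

Let $\Pi$ project onto the span of $A(a)$ and $A(b)$. Whiteness gives $\Pi\preceq2\big(A(a)^{\otimes2}+A(b)^{\otimes2}\big)$, so $\mathrm{tr}(\Pi\Sigma\Pi)=O(\rho^2)$ by (6). Therefore
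$$\mathbb E_w[v\mid\Pi w]-\bar K=w^\top\Pi\Sigma\Pi w-\mathrm{tr}(\Pi\Sigma\Pi)=O_2(\rho^2).$$
We may thus replace $v$ by $\bar K$ in (14). Finally,
$$\mathbb E_w\psi_a\psi_b=r_ar_b\,f\Big(\frac{K_{ab}}{r_ar_b}\Big)+(\lambda-1)(r_a-1)(r_b-1). \tag{15}$$
The claim follows from $f(1)=1$ and $f(x)=\lambda x/2+O(x^2)$. ∎

## E Proof of Lemma 2

Put $E_a=A_p(a)-A_q(a)$. First let $Q$ be smooth and even, with $|Q'(x)|\le2(1+|x|)$ and $|Q''|\le2/h$, where $h\le1$. The gradient of $p[Q(g^p)-Q(g^q)]$ is
$$p\big[Q'(g^p)E\big]+p\big[(Q'(g^p)-Q'(g^q))A_q\big].$$

The first term has mean squared norm
$$\sum_{a,b}p_ap_b\,\mathbb E_w[Q'(g^p_a)Q'(g^p_b)]\,\langle E_a,E_b\rangle=O(\rho\Delta^2).$$
Here we used Mehler's formula and the oddness of $Q'$ for $a\ne b$, and (5) for $a=b$.

For any scalars $s_a$, Cauchy–Schwarz and (6) give $\|p[sA_q]\|^2\le O(\rho)\,p[s^2]$. The second term therefore has mean squared norm $O(\rho\Delta^2/h^2)$. By the Poincaré inequality, the standard deviation is $O(\sqrt\rho\,\Delta/h)$. Taking $h=1$ handles $Q(x)=x^2$.

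For the absolute value, write $|x|=\sqrt{x^2+h^2}+R(x)$. The first summand is covered above. The second satisfies $|R'(x)|\le\min\{1,h^2/x^2\}$, so $\int|R'|^4=O(h)$.

Let $g_s=(1-s)g^q_a+sg^p_a$. By the reverse triangle inequality, its standard deviation is at least $|s-s_0|$ for some $s_0\in[0,1]$. Bounding its density gives $\|R'(g_s)\|_4=O\big((h/|s-s_0|)^{1/4}\big)$. Hence
$$\|R(g^p_a)-R(g^q_a)\|_2\le\|g^p_a-g^q_a\|_4\int_0^1\|R'(g_s)\|_4\,ds=O(h^{1/4}\Delta).$$
The total standard deviation is $O\big((\sqrt\rho/h+h^{1/4})\Delta\big)$. Choose $h=\rho^{2/5}$. ∎

## F Proof of Lemma 3

Write $B\sigma[U]=\sum_{i\le B}Z_i$, with independent, centered and bounded $Z_i$. For $(p,q)$, take $Z_i=U_{a_i}-q[U]$, and similarly for $(p',q)$. For $(p,p')$, take $Z_1=0$ and $Z_i=U_{a_i}-U_{a'_i}$. Let $S_j=\sum_{i\le j}Z_i$.

By (6) for $q$, each $\langle U_a,Z_i\rangle$ has variance $O(\rho^2)$. Since $\rho\sqrt B\ge1$, Bernstein's inequality shows it is likely that
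$$\max_{a,j}|\langle U_a,S_j\rangle|=\tilde O(\rho\sqrt B). \tag{16}$$
This proves the second claim.

For the first, expand
$$\|S_B\|^2=\sum_i\|Z_i\|^2+2\sum_j\langle Z_j,S_{j-1}\rangle.$$
For $i\ge2$, we have $\mathbb E\|Z_i\|^2=k+O(\rho)$. By Hoeffding's inequality, it is likely that the first sum is $kB+\tilde O(\rho B)$.

The second sum is a martingale. Each $Z_j$ is a combination of the $U_a$ whose coefficients have absolute sum at most $2$. Stop the martingale when the bound in (16) first fails. Its increments are then $\tilde O(\rho\sqrt B)$, and Azuma's inequality bounds it by $\tilde O(\rho B)$. ∎

## G Proof of Lemma 4

Write $g_a=g^q_a$. By Mehler's formula, each of the families
$$\frac{|g_a|-m}{\sqrt{1-m^2}},\qquad \frac{g_a^2-1}{\sqrt2},\qquad \mathrm{sgn}(g_a),\qquad g_a$$
is $O(\rho)$-white in $L^2(w)$. Note also that $\sigma$ annihilates constants.

(a) Apply Lemma 3 to the first two families.

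(b) The numbers $\mathbb E_w|g_a|-m$ and $\mathbb E_wg_a^2-1$ are $O(\rho)$. Apply Hoeffding's inequality.

(c) Up to a factor of $2$, the linear map $z\mapsto\langle z,\nabla P\rangle$ equals $\sigma[U\otimes A_q]$, where $U$ is the third or fourth family. It acts between spaces of dimension at most $N$. For $k=1$, it is an average of $B$ independent centered operators of norm $O(1)$. By (6), both matrix variances of each summand are $O(\rho)$. Matrix Bernstein gives the bound $\tilde O(\sqrt{\rho/B}+1/B)=\tilde O(\sqrt{\rho/B})$. For $k=2$, use $p-p'=(p-q)-(p'-q)$.

(d) Let $j=4J$. Apply Marcinkiewicz–Zygmund over the batch for fixed $w$, and then integrate over $w$. This gives $\mathbb E_{\rm batch}\mathbb E_w|P|^j\le(Cj^{3/2}/\sqrt B)^j$. Markov's inequality finishes the proof. ∎

## H Proof of Lemma 5

Write $\psi_\mu=\psi(g^\mu_a)$. We start with the pair $(p,q)$ and omit the subscript $\sigma$. The hypotheses give $t_{\max}=O(\min\{\rho,\Delta\})$.

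**Statistics.** By definition,
$$u_p-u_q=\chi+p\big[|g^p|-|g^q|\big],\qquad v_p-v_q=\nu+p\big[(g^p)^2-(g^q)^2\big].$$
Both differences are $\tilde O_{4J}(\Delta)$, by Lemma 4(d) and Gaussian moment bounds. The two $p$-averages have means $m\bar t/2+O(\rho\Delta)$ and $\bar t$. Lemma 2, with hypercontractivity for the second average, gives
$$u_p-u_q=\chi+m\bar t/2+O_2(\eta\Delta),\qquad v_p-v_q=\nu+\bar t+O_4(\eta\Delta). \tag{17}$$

**Expansion.** We have the identity
$$\alpha^p_a-\alpha^q_a=\gamma(v_p)\big(\psi_p-\psi_q-c(u_p-u_q)\big)+\big(\gamma(v_p)-\gamma(v_q)\big)(\psi_q-cu_q).$$
The functions $\gamma,\gamma',\gamma''$ are bounded on $[0,\infty)$, and $\psi$ is Lipschitz. Hölder's inequality gives (8) for $(p,q)$. The other pairs follow by symmetry and the triangle inequality.

Since $\gamma(1)=1$ and $\gamma'(1)=-\beta/2$, Lemma 1 gives
$$\gamma(v_p)=1+O_8(\rho),\qquad \gamma(v_p)-\gamma(v_q)=\big(-\beta/2+O_8(\rho)\big)(v_p-v_q),\qquad u_q=O_8(\sqrt\rho).$$
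Substituting these and (17), we obtain
$$\alpha^p_a-\alpha^q_a=\psi_p-\psi_q-c\Big(\chi+\frac{m\bar t}2\Big)-\frac\beta2(\nu+\bar t)\psi_q+\tilde O_2(\eta\Delta). \tag{18}$$

**Decoupling.** Let $\Pi$ project onto the span of $A_p(a)$, $A_{p'}(a)$ and $A_q(a)$. Let $w^*=(I-\Pi)w+\Pi w'$, where $w'$ is an independent standard Gaussian. Norms and expectations now include $w'$.

The variables $(\chi^*,\nu^*)=(\chi,\nu)(w^*)$ have the same joint law as $(\chi,\nu)$, and are independent of $(\psi_p,\psi_{p'},\psi_q)$. Apply the Poincaré inequality conditionally on $(I-\Pi)w$. Since $\Pi$ has rank at most three, Lemma 4(c) gives
$$\|\chi-\chi^*\|_2^2\le2\mathbb E_w\|\Pi\nabla\chi\|^2=\tilde O(\rho/B).$$
The uniformity over $z$ in Lemma 4(c) is needed here, because $\Pi$ depends on the batches. The same argument and hypercontractivity give $\|\nu-\nu^*\|_4=\tilde O(\sqrt{\rho/B})$. Thus (18) remains true with $\chi^*,\nu^*$ in place of $\chi,\nu$.

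**Proof of (9).** By Lemma 1, $\alpha^p_a+\alpha^q_a=\psi_p+\psi_q+O_2(\sqrt\rho)$. Multiply this by the decoupled form of (18) and take expectations. Up to $\tilde O(\eta\Delta)$, there are four contributions.

- By (15), $\mathbb E\psi(g)^2=r^2+(\lambda-1)(r-1)^2$ when $g$ has standard deviation $r$. Hence $\mathbb E[\psi_p^2-\psi_q^2]=t_a+O(\rho\Delta)$.
- The terms containing $\chi^*$ or $\nu^*$ are $\tilde O(\rho\Delta)$, by independence and Lemma 4(b).
- The term containing $cm\bar t/2$ is $O(\rho\Delta)$, because $\mathbb E\psi_\mu=O(\rho)$.
- We have $\mathbb E[\psi_q(\psi_p+\psi_q)]=2+O(\rho+\Delta)$ and $\bar t=O(\min\{\rho,\Delta\})$. The remaining term is therefore $-\beta\bar t+O(\rho\Delta)$.

Their sum is (9).

**Proof of (10).** The decoupled expansion also holds for $(p',q)$, with the same $w^*$. Subtracting the two expansions handles $(p,p')$. So, for every pair,
$$\alpha^\mu_a-\alpha^{\mu'}_a=(\psi_\mu-\psi_{\mu'})-c\chi^*_\sigma-\frac\beta2\nu^*_\sigma\psi_q+\tilde O_2(\eta\Delta+t_{\max}).$$
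Each of the three main terms is $O_2(\Delta)$. Their pairwise inner products are $\tilde O(\rho\Delta^2)$, by independence, Lemma 4(b) and $\mathbb E\psi_q=O(\rho)$.

By Lemma 4(a), the squared norms of the last two terms sum to
$$\Big(c^2(1-m^2)+\frac{\beta^2}2\Big)\frac kB+\tilde O(\rho/B)=\frac{k\kappa}B+\tilde O(\rho\Delta^2).$$

For the first term, let $r,r'$ be the norms of $A_\mu(a),A_{\mu'}(a)$, and let $X$ be their squared distance. The definition of $F$ and homogeneity of $\varphi$ give
$$\mathbb E(\psi_\mu-\psi_{\mu'})^2=\lambda(r-r')^2+rr'F\Big(\frac{X-(r-r')^2}{rr'}\Big)=F(X)+O(\rho\Delta^2+t_{\max}^2).$$
The last step uses that $F$ is $\lambda$-Lipschitz with $F(0)=0$. Since $t_{\max}=O(\Delta)$, this proves (10). ∎

## I Proof of Lemma 6

Let $\hat y=n^{-1/2}(y(w_i))_{i\le n}$, and define $\hat y'$ likewise. The rows $w_i$ are independent, and $\|yy'\|_J=\tilde O(ss')$. By Marcinkiewicz–Zygmund and Markov's inequality at order $J$, it is likely that
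$$\langle\hat y,\hat y'\rangle=\mathbb E_wyy'+\tilde O(ss'/\sqrt n),\qquad \|\hat y\|=\tilde O(s),\qquad \|\hat y'\|=\tilde O(s').$$
This event is determined by $W_\ell$. Since $n^{-1/2}\le\rho^2$, it proves the lemma for plain networks.

For residual networks, (7) gives
$$\langle U_+,U'_+\rangle=(1-\theta)\langle U,U'\rangle+\theta\langle V_\ell\hat y,V_\ell\hat y'\rangle+\zeta,$$
where
$$\zeta=\sqrt{\theta(1-\theta)}\big(\langle U,V_\ell\hat y'\rangle+\langle U',V_\ell\hat y\rangle\big).$$
Apply the same moment inequality to the $d$ rows of $V_\ell$. It is likely that $\langle V_\ell\hat y,V_\ell\hat y'\rangle=\langle\hat y,\hat y'\rangle+\tilde O(ss'/\sqrt d)$. Given $W_\ell$, the variable $\zeta$ is a centered Gaussian with variance at most
$$\frac{2\theta}d\big(\|U\|^2\|\hat y'\|^2+\|U'\|^2\|\hat y\|^2\big).$$
Both claims now follow from $d^{-1/2}\le\rho^2$. ∎
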